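# A Sharp Kelley Condition for Strong Local Minima in State Constrained Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-order maximum principle is proved for strong local minima of control problems with a compact control set, a convex set-inclusion state constraint and nondegenerate endpoint equations. The optimal control is merely measurable and the contact set is arbitrary. For single-input control-affine systems with a scalar constraint of order at least two, the principle yields an inequality that replaces Kelley's condition. On a boundary arc of order two the Kelley coefficient may be negative, but only down to an explicit multiple of the multiplier density. For regular single-input extremals with finitely many bang arcs, touch points and boundary arcs of order one or two, strong local optimality with quadratic growth is shown to be equivalent to the strict form of this inequality on the arcs of order two, together with the second-order test in the initial state and the switching times. An example shows that neither that test nor weak local optimality implies the inequality.

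**Key words:** Boundary arc, Envelope term, High-order maximum principle, Kelley condition, Pure state constraints, Strong local minimum

## 1. Introduction

We study the problem

$$(\mathcal P)\qquad \text{Minimize } \ell[x]:=\ell(x(0),x(1))\ \text{ subject to}$$

$$\dot x(t)=f(x(t),u(t)),\quad u(t)\in U\quad\text{for a.e. } t\in[0,1],\tag{1.1}$$

$$b(x(0),x(1))=0,\tag{1.2}$$

$$k(x(t))\in S\quad\text{for } t\in[0,1].\tag{1.3}$$

Here $x(t)\in\mathbb R^n$, $U\subset\mathbb R^m$ is compact, and $S\subset\mathbb R^\kappa$ is closed and convex with nonempty interior. A solution $(x,u)$ of (1.1) is a *process*, and it is *admissible* if (1.2) and (1.3) hold. An admissible process $(\hat x,\hat u)$ is a *strong local minimum* if it minimizes $\ell$ among the admissible processes with $\|x-\hat x\|_\infty$ small.

Páles and Zeidan [16] derived a second-order necessary condition for a strong local minimum from the time transformation of Dubovitskii and Milyutin. Their critical directions change the time scale and the initial state, and (1.3) contributes an envelope-like term of the kind found by Kawasaki [10]. Other second-order conditions for a strong minimum are given in [6, 9].

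When the control consists of finitely many arcs, a change of the time scale moves the switching times. One would like to know whether such variations decide strong optimality. For regular bang-bang controls without state constraints, the second-order test in the switching times is indeed sufficient [1, 15]. The test was carried over to problems with boundary arcs in [14]. Sufficient conditions for control-affine problems with boundary arcs were proved in [2, 4, 17], in the setting of constraints of order one. A position constraint on a mechanical system driven by a force has order two. In that case junction conditions [13] and some low-dimensional syntheses [3] are available, but we know of no general criterion.

We show that for order two the switching-time test is not sufficient, and we find the missing condition. Let

$$f=g_0+ug_1,\qquad |u|\le 1,\qquad k\ge0,\qquad g_1k\equiv0,$$

where vector fields act on functions by differentiation. Put $B=g_1g_0k$. Let $R=p[g_1,[g_1,g_0]]$ be the Kelley coefficient, $p$ being the costate, and let $\eta$ be the density of the state constraint multiplier. The condition is

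$$\boxed{\ \mathcal K(t):=(1-\hat u^2)\,R+(3|B|-B\hat u)\,\eta\ \ge\ 0.\ }\tag{1.4}$$

Off the contact set, and for constraints of order at least three, it reduces to Kelley's condition [11]. On a boundary arc of order two it says that short bang-bang excursions from the boundary do not pay. The gain from a negative $R$ and the price of leaving the boundary then have the same order of magnitude, and (1.4) compares them.

The results are the following.

* Theorem 3.1 is a high-order maximum principle for $(\mathcal P)$, valid when the endpoint equations are nondegenerate. It contains an envelope term produced by the excursions that a variation makes before it returns near $\hat x$.
* Theorem 3.2 applies it to control-affine systems with commuting control fields, a polytope $U$ and a constraint of order at least two. Corollary 3.1 gives (1.4) in the scalar case, with no assumption on the structure of $\hat u$.
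* Theorem 4.1 treats regular single-input extremals made of bang arcs and boundary arcs of order one or two. If $\mathcal K>0$ on the arcs of order two, then strong local optimality is *equivalent* to local optimality in the finite-dimensional switching-time problem, even when the Hessian of that problem is degenerate. Corollary 4.1 characterizes quadratic growth.

Our variations are modelled on those of Krener [12], who had no state constraints, and we use Goh's transformation [8]. The normalized-sequence argument in Section 4 is a standard device (cf. [2, 15]). Legendre-type conditions that depend on the size of the control set were found by Dmitruk [5] for problems without state constraints. Legendre–Clebsch conditions for variations that keep a constraint active appear in [18]. To our knowledge, (1.4) and its converse are new.

Section 2 fixes the terminology. Necessary conditions are proved in Section 3 and sufficient conditions in Section 4. Section 5 contains the example.

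## 2. Notations and Terminology

Throughout, $U$ and $S$ are as above, $(\hat x,\hat u)$ is admissible, and

$(H_1)$ $f$ and $f_x$ are continuous, and $\ell$, $k$ and $b:\mathbb R^{2n}\to\mathbb R^s$ are of class $C^1$.

Only trajectories near $\hat x$ matter, so we may take $f$ and $f_x$ to be bounded and uniformly continuous. We write $\hat k(t)=k(\hat x(t))$, $\hat k_x(t)=k_x(\hat x(t))$ and $A(t)=f_x(\hat x(t),\hat u(t))$. For a function $\xi$ on $[0,1]$, the symbols $\ell'\xi$ and $b'\xi$ denote the derivatives at $(\hat x(0),\hat x(1))$ applied to $(\xi(0),\xi(1))$.

Let $T(t)$ be the tangent cone to $S$ at $\hat k(t)$, and set

$$\mathcal O:=\{(t,c)\mid \hat k(t)+\rho c\in\operatorname{int}S\text{ for some }\rho>0\}.$$

This set is open in $[0,1]\times\mathbb R^\kappa$ and its fibres are the cones $\operatorname{int}T(t)$. The open sets obtained by fixing $\rho$ increase as $\rho$ decreases. Hence, for every compact $K\subset\mathcal O$, there is $\delta>0$ such that

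$$\hat k(t)+\rho c\in S\quad\text{whenever } 0<\rho<\delta\text{ and }\operatorname{dist}((t,c),K)<\delta.\tag{2.1}$$

A *multiplier* consists of $\lambda\ge0$, $\beta\in\mathbb R^s$ and an $\mathbb R^\kappa$-valued measure $\mu$ on $[0,1]$, not all zero, and of a function $p$ of bounded variation, such that

$$dp=-pA\,dt+d\mu\,\hat k_x,\qquad (-p(0-),\,p(1+))=\lambda\ell'+\beta b',\tag{2.2}$$

$$p(t)f(\hat x(t),\hat u(t))=\min_{u\in U}p(t)f(\hat x(t),u)\quad\text{for a.e. } t,\tag{2.3}$$

$$\int\langle z-\hat k,d\mu\rangle\ge0\quad\text{for every continuous } z:[0,1]\to S.\tag{2.4}$$

Dual variables are row vectors, and the sign of $\mu$ is opposite to that in [16]. For $S=[0,\infty)$, condition (2.4) says that $\mu$ is nonnegative and carried by $\{\hat k=0\}$. The density of the absolutely continuous part of $\mu$ is denoted by $\eta$.

If $p$ solves the differential equation in (2.2) and $\xi$ is absolutely continuous, then

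$$p(1+)\xi(1)-p(0-)\xi(0)=\int p(\dot\xi-A\xi)\,dt+\int\langle\hat k_x\xi,d\mu\rangle.\tag{2.5}$$

**Variations.** Let $Z\in\mathbb R^n$, let $Y\subset\mathbb R^\kappa$ be compact and convex with $0\in Y$, and let $\rho,\alpha>0$. A *$(\rho,\alpha)$-cell for $(Z,Y)$ at $t$* is a process $(x,u)$ on an interval $I=[t,t+\varepsilon]\subset[0,1]$, with $0<\varepsilon\le\alpha$ and $x(t)=\hat x(t)$, such that

$(V_1)$ $\ |x(t+\varepsilon)-\hat x(t+\varepsilon)-\rho\varepsilon Z|\le\alpha\rho\varepsilon$;

$(V_2)$ $\ \operatorname{dist}(k(x(\tau))-\hat k(\tau),\rho Y)\le\alpha\rho$ for all $\tau\in I$;

$(V_3)$ $\ \big|\int_I(f_x(\hat x,u)-A)\,d\tau\big|\le\alpha\varepsilon$.

The pair $(Z,Y)$ is a *variation at $t$* if, for every $\alpha>0$, such cells exist for all sufficiently small $\rho$. Thus $Z$ measures the net displacement per unit time, and $Y$ contains the excursion of the constraint. The variations at $t$ are closed under limits and under multiplication by nonnegative numbers. A *field of variations* is a measurable map $t\mapsto(Z(t),Y(t))$ on $[0,1]$ whose value is a variation at almost every $t$. Compact sets carry the Hausdorff metric.

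**Control-affine systems.** From Theorem 3.2 on we assume

$(H_2)$ $f(x,u)=g_0(x)+\sum_{i=1}^m u_ig_i(x)$, the set $U$ is a convex polytope, and all data are of class $C^\infty$.

We put $[X,X']=DX'\,X-DX\,X'$ and $C_i=[g_i,g_0]$. By (2.2), every smooth vector field $X$ satisfies, along $\hat x$,

$$d(pX)=p\,[f(\cdot,\hat u(t)),X]\,dt+d\mu\,Xk.\tag{2.6}$$

Suppose that $g_1,\dots,g_m$ commute near $\hat x$ on some time interval. Let $(x,u)$ be a nearby process and let $v$ be a uniformly small primitive of $u-\hat u$. Goh's transformation defines $\xi$ by

$$x=\exp\Big(\sum v_ig_i\Big)(\hat x+\xi).$$

Then $\hat x+\xi$ solves (1.1) with the control $\hat u$, and with $g_0$ replaced by its pull-back under $\exp(\sum v_ig_i)$. Taylor's formula gives

$$\dot\xi=A\xi+\sum v_iC_i+\tfrac12\sum v_iv_j[g_i,C_j]+O(|\xi|^2+|\xi||v|+|v|^3),\tag{2.7}$$

the fields being evaluated at $\hat x$. Wherever $g_1k,\dots,g_mk$ vanish identically, we also have $k(x)=k(\hat x+\xi)$.

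The constant in (1.4) comes from the following identity, which is checked by differentiation. For $y\in W^{2,\infty}$ and constants $a_\pm$,

$$(\ddot y+a_-)(2a_+y-\dot y^2)=2a_+a_-\,y-(a_-+2a_+)\,\dot y^2+\frac{d}{dt}\Big(2a_+y\dot y-\frac{\dot y^3}{3}\Big).\tag{2.8}$$

## 3. Main Results: Necessary Conditions

The endpoint equations are called *nondegenerate* if

$(N)$ there is no multiplier with $\lambda=0$ and $\mu=0$.

This condition does not involve the state constraint, and it does not exclude $\lambda=0$.

THEOREM 3.1. *Let $(\hat x,\hat u)$ be a strong local minimum for $(\mathcal P)$, and assume $(H_1)$ and $(N)$. Then, for every field of variations $(Z,Y)$, there exists a multiplier such that, for almost every $t$,*

$$p(t)Z(t)+\inf\{\eta(t)c\mid c+Y(t)\subset T(t)\}\ \ge\ 0.\tag{3.1}$$

*Proof.* We first fill the time interval with cells.

PROPOSITION 3.1. *Let $(Z,Y)$ be a bounded field of variations, let $\dot\zeta=A\zeta+Z$ with $\zeta(0)=0$, and let $\Gamma$ be the graph of $Y$. There are positive numbers $\rho_j\to0$ and processes $(x_j,u_j)$ with $x_j(0)=\hat x(0)$ such that*

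(a) *$x_j\to\hat x$ uniformly, and $f_x(x_j,u_j)\to A$ in the weak-star topology of $L^\infty$;*

(b) *$(x_j(1)-\hat x(1))/\rho_j\to\zeta(1)$;*

(c) *the distance from $\big(t,\ (k(x_j(t))-\hat k(t))/\rho_j-\hat k_x(t)\zeta(t)\big)$ to $\Gamma$ tends to zero uniformly in $t$.*

*Proof.* Fix $\delta>0$. By Lusin's theorem, $Z$ agrees on a set $E$ of measure greater than $1-\delta$ with a continuous function $\tilde Z$ having the same bound. We may assume that $(Z(t),Y(t))$ is a variation at every $t\in E$. Choose $\alpha\le\delta$ so that $\tilde Z$ oscillates by at most $\delta$ on intervals of length $\alpha$.

Outer measure is continuous along increasing sequences of arbitrary sets. We can therefore choose first $\rho\le\delta$, and then an integer $L$, such that the set $E'$ of points $t\in E$ admitting a $(\rho,\alpha)$-cell for $(Z(t),Y(t))$ of length at least $1/L$ has outer measure greater than $1-\delta$.

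Select such a cell at a point of $E'$ within $\delta/L$ of $\inf E'$. Discard the points of $E'$ up to its right endpoint, and repeat. The procedure stops after at most $L$ steps, and the selected cells have total length greater than $1-2\delta$. Divide the rest of $[0,1]$ into intervals of length at most $\alpha$. With the reference process, these are cells for $(0,\{0\})$.

We obtain a partition into cells $[t_i,t_{i+1}]$, with lengths $\varepsilon_i$, trajectories $x^i$ and vectors $Z_i$. The step function $\bar Z$ with values $Z_i$ satisfies $\|\bar Z-Z\|_1=O(\delta)$. Let $u$ be the concatenated control, let $x$ be its trajectory from $\hat x(0)$, and put $d_i=(x(t_i)-\hat x(t_i))/\rho$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $i$.

By $(V_1)$, we have $|d_{i+1}|\le(1+O(\varepsilon_i))|d_i|+O(\varepsilon_i)$. Thus the $d_i$ are bounded and $\|x-\hat x\|_\infty=o(1)$. On the $i$th cell, $(x-x^i)/\rho$ solves a linear equation with matrix $f_x(\hat x,u)+o(1)$, so it equals $d_i+O(\varepsilon_i)$. Using $(V_1)$ and $(V_3)$, we get

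$$d_{i+1}=d_i+\int_{t_i}^{t_{i+1}}(Ad_i+\bar Z)\,dt+o(1)\varepsilon_i .$$

The discrete Gronwall inequality gives $\max_i|d_i-\zeta(t_i)|=o(1)$, and hence (b). It also follows that

$$k(x)=k(x^i)+\rho(\hat k_x\zeta+o(1))$$

on the $i$th cell, so $(V_2)$ gives (c). Finally, by $(V_3)$, the primitives of the bounded functions $f_x(x,u)-A$ tend to zero uniformly. This proves (a). □

We return to the theorem. Let $\Xi$ be the convex cone of all solutions, with arbitrary initial value, of equations

$$\dot\xi=A\xi+\sum_i\gamma_i\big(f(\hat x,w_i)-f(\hat x,\hat u)\big),\tag{3.2}$$

where the sum is finite, the $\gamma_i$ are nonnegative constants, and the $w_i$ are measurable controls with values in $U$. Suppose that

$$(\lambda\ell'+\beta b')\xi-\int\langle\hat k_x\xi,d\mu\rangle\ge0\qquad(\xi\in\Xi),\tag{3.3}$$

and define $p$ by the equation and the terminal condition in (2.2). By (2.5), varying $\xi(0)$ yields the initial condition in (2.2). Varying the $w_i$ yields the integral form of (2.3), and therefore (2.3) itself.

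In particular, $(N)$ implies $b'\Xi=\mathbb R^s$. Choose elements of $\Xi$ that are mapped to plus and minus the coordinate vectors. Combining them, we obtain a continuous map $\theta\mapsto\xi_\theta\in\Xi$ with $b'\xi_\theta=\theta$ and $\|\xi_\theta\|_\infty=O(|\theta|)$.

Let $\mathcal C$ be the set of pairs $(\phi,c)$ such that $\phi\ge0$ is measurable, $(\phi Z,\phi Y)$ is bounded, $c$ is continuous, and the graph of $t\mapsto c(t)+\phi(t)Y(t)$ lies in a compact subset of $\mathcal O$. This set is closed under sums and positive multiples. It contains $(0,c_*)$, where $c_*=z_*-\hat k$ and $z_*\in\operatorname{int}S$ is fixed.

Let $\dot\zeta_\phi=A\zeta_\phi+\phi Z$ with $\zeta_\phi(0)=0$, and put

$$\mathcal A:=\big\{(\ell'\chi+r,\ b'\chi,\ c-\hat k_x\chi)\ \big|\ \chi=\xi+\zeta_\phi,\ \xi\in\Xi,\ (\phi,c)\in\mathcal C,\ r>0\big\}.$$

This is a convex subset of $\mathbb R\times\mathbb R^s\times C([0,1],\mathbb R^\kappa)$. It is open, because we may add a small $\xi_\theta$ to $\xi$ and make arbitrary small changes in $r$ and $c$.

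We claim that $0\notin\mathcal A$. Otherwise there are $\xi$ and $(\phi,c)$ with $\ell'\chi<0$, $b'\chi=0$ and $\hat k_x\chi=c$. Apply Proposition 3.1 to the field $(\phi Z,\phi Y)$. For $|\theta|\le\theta_0$, the function $\xi+\xi_\theta$ solves (3.2) with a fixed list of controls and continuous coefficients $\gamma_i(\theta)$. Let $x_j^\theta$ solve

$$\dot x=f(x,u_j)+\rho_j\sum_i\gamma_i(\theta)\big(f(x,w_i)-f(x,u_j)\big),\qquad x(0)=\hat x(0)+\rho_j(\xi+\xi_\theta)(0).$$

The functions $(x_j^\theta-x_j)/\rho_j$ are bounded in $W^{1,\infty}$. We have $f_x(x_j,u_j)\to A$ and $f(x_j,u_j)=\dot x_j\to\dot{\hat x}$ in the weak-star sense. The Arzelà–Ascoli theorem and uniqueness for (3.2) then show that these functions converge to $\xi+\xi_\theta$, uniformly in $(t,\theta)$.

Next we replace $x_j^\theta$ by the trajectory of a process. Divide $[0,1]$ into equal intervals. On each of them, use the controls $w_i$ in turn for the fractions $\rho_j\gamma_i(\theta)$ of its length, and use $u_j$ for the remainder. The resulting trajectory depends continuously on $\theta$. It converges to $x_j^\theta$, uniformly in $(t,\theta)$, as the mesh tends to zero. Choose the mesh so that the error is $o(\rho_j)$, and keep the notation $x_j^\theta$.

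Fix $\theta_0$ small. For large $j$ and all $|\theta|\le\theta_0$, property (b) gives

$$\ell[x_j^\theta]<\ell[\hat x],\qquad b(x_j^\theta(0),x_j^\theta(1))=\rho_j(\theta+o(1)).$$

By (c), the point $\big(t,(k(x_j^\theta(t))-\hat k(t))/\rho_j\big)$ lies within $O(\theta_0)+o(1)$ of the graph of $c+\phi Y$. Hence (1.3) holds, by (2.1). Brouwer's theorem provides $\theta$ for which (1.2) holds as well. This contradicts strong local minimality and proves the claim.

Separating $0$ from $\mathcal A$, we obtain $(\lambda,\beta,\mu)\ne0$ which is nonnegative on $\mathcal A$. Letting $r\to\infty$ gives $\lambda\ge0$. Taking $(\phi,c)=(0,\delta c_*)$ and letting $r,\delta\to0$ gives (3.3), and so (2.2) and (2.3). Taking $\xi=0$ and using (2.5) gives

$$\int\phi\,pZ\,dt+\int\langle c,d\mu\rangle\ge0\qquad((\phi,c)\in\mathcal C).\tag{3.4}$$

The choice $\phi=0$, $c=z-\hat k+\delta c_*$, with $\delta\to0$, proves (2.4).

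It remains to localize (3.4). For $c_0\in\mathbb Q^\kappa$, consider the measurable set

$$E(c_0):=\{t\mid c_0+Y(t)\subset\operatorname{int}T(t)\}.$$

Let $K\subset E(c_0)$ be a compact set on which $(Z,Y)$ is continuous and which is null for the singular part of $|\mu|$. Since $0\in Y(t)$, the open set $\{t\mid(t,c_0)\in\mathcal O\}$ contains $K$. If a continuous $\psi:[0,1]\to[0,1]$ is supported in this open set and equals $1$ on $K$, then $(1_K,\psi c_0+\delta c_*)\in\mathcal C$. Letting $\delta\to0$ and $\psi\to1_K$, we obtain

$$\int_K(pZ+\eta c_0)\,dt\ge0 .$$

By Lusin's theorem, $pZ+\eta c_0\ge0$ almost everywhere on $E(c_0)$.

Finally, if $c+Y(t)\subset T(t)$ and $\delta>0$, then $t\in E(c_0)$ for all rational $c_0$ close enough to $c+\delta c_*(t)$. Since $\mathbb Q^\kappa$ is countable, (3.1) follows. □

As in [16], the multiplier may depend on the chosen variations.

Now assume $(H_2)$. Let $D\subset\mathbb R^n$ be an open set on which

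$$[g_i,g_j]=0,\qquad g_ik=0\qquad(1\le i,j\le m),\tag{3.5}$$

and let $J=\{t\mid\hat x(t)\in D\}$. For instance, (3.5) holds everywhere for a system $\ddot q=F(q,\dot q)+G(q)u$ with a constraint on $q$. For $t\in J$, let $B(t)$ be the matrix with columns $g_ig_0k(\hat x(t))$, and let $R(t)$ be the matrix with entries $p(t)[g_i,[g_j,g_0]](\hat x(t))$.

A *profile at $t$* is a function $\psi\in W^{2,\infty}([0,1],\mathbb R^m)$ such that $\psi$ and $\dot\psi$ vanish at $0$ and $1$, and $\hat u(t)+\ddot\psi(\tau)\in U$ for a.e. $\tau$.

THEOREM 3.2. *Let $(\hat x,\hat u)$ be a strong local minimum, and assume $(H_2)$, $(N)$ and (3.5). For $t\in J$, let $\psi_t$ be a profile at $t$, depending measurably on $t$ as an element of $C^1$. Then there is a multiplier such that, for almost every $t\in J$,*

$$\int_0^1\Big(\tfrac12\,\dot\psi_t(\tau)^TR(t)\dot\psi_t(\tau)+\eta(t)\big(c+B(t)\psi_t(\tau)\big)\Big)\,d\tau\ge0\tag{3.6}$$

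*whenever $c+B(t)\psi_t(\tau)\in T(t)$ for all $\tau\in[0,1]$.*

*Proof.* Let $C(t)$ be the matrix with columns $C_i(\hat x(t))$, and put $W=AC-\dot C$. The matrix $W$ is affine in $\hat u(t)$, with continuous coefficients. By (3.5), $\hat k_xC=B$ on $J$.

For a face $F$ of $U$, let $V_F$ be its direction space, and let $E_F$ be the set of $t\in J$ at which $\hat u(t)$ lies in the relative interior of $F$. There are finitely many faces. Hence almost every $t\in J$ is a Lebesgue point of $\hat u$ and a density point of the set $E_F$ containing it. At such a point we claim that every profile $\psi$ yields the variation

$$Z=\int_0^1\Big(W(t)\psi+\tfrac12\sum\dot\psi_i\dot\psi_j\,[g_i,C_j](\hat x(t))\Big)d\tau,\qquad Y=B(t)\operatorname{co}\psi([0,1]).\tag{3.7}$$

Since $\ddot\psi$ has mean zero, $\hat u(t)+\ddot\psi$ takes its values in $F$, and so $\psi$ takes its values in $V_F$. Variations are closed under limits. Multiplying $\psi$ by a number slightly less than one, we may therefore assume that $\hat u(t)+\ddot\psi$ stays in a compact subset of the relative interior of $F$.

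There are sets $\Omega_\varepsilon\subset[0,1]$, of measure tending to one, on which $\hat u(t+\varepsilon\tau)$ belongs to $F$ and tends uniformly to $\hat u(t)$. Put $w_\varepsilon=1_{\Omega_\varepsilon}(\ddot\psi+l_\varepsilon)$, where the affine $V_F$-valued function $l_\varepsilon$ is determined by

$$\int_0^1 w_\varepsilon\,d\tau=\int_0^1\tau w_\varepsilon\,d\tau=0 .$$

Then $l_\varepsilon\to0$. The second primitive $\psi^\varepsilon$ of $w_\varepsilon$ with zero initial data vanishes at $1$ together with its derivative, and $\psi^\varepsilon\to\psi$ in $C^1$. For small $\varepsilon$, the control

$$u(t+\varepsilon\tau)=\hat u(t+\varepsilon\tau)+w_\varepsilon(\tau)$$

has values in $U$. The integral in $(V_3)$ is $O(\varepsilon^2)$, because $w_\varepsilon$ has mean zero.

Put $y(t+\varepsilon\tau)=\varepsilon^2\psi^\varepsilon(\tau)$, and use (2.7) on $[t,t+\varepsilon]$ with $v=\dot y$ and $\xi(t)=0$. Then $v=O(\varepsilon)$ and $\xi=O(\varepsilon^2)$. The function $r=\xi-Cy$ satisfies $r(t)=0$ and

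$$\dot r=Ar+Wy+\tfrac12\sum v_iv_j[g_i,C_j]+O(\varepsilon^3).$$

Consequently $r=O(\varepsilon^3)$, and

$$x(t+\varepsilon)-\hat x(t+\varepsilon)=r(t+\varepsilon)=\varepsilon^3Z+o(\varepsilon^3),$$

$$k(x)-\hat k=k(\hat x+\xi)-\hat k=By+O(\varepsilon^3).$$

This proves the claim, with $\rho=\varepsilon^2$.

Apply Theorem 3.1 to the field (3.7) with $\psi=\psi_t$, extended by $(0,\{0\})$ outside $J$. Let $v\in V_F$. By (2.3), $p\sum v_ig_i=0$ almost everywhere on $E_F$. The derivative of a function of bounded variation vanishes almost everywhere on its zero set. Two applications of (2.6) therefore give

$$pCv=0,\qquad pWv=\eta Bv\qquad\text{a.e. on }E_F .$$

Substituting the last relation and (3.7) into (3.1), we obtain (3.6). □

COROLLARY 3.1. *Let $(\hat x,\hat u)$ be a strong local minimum, and assume $(H_2)$ and $(N)$ with $U=[-1,1]$ and $S=[0,\infty)$. Then there is a multiplier such that (1.4) holds for almost every $t$ for which $g_1k$ vanishes in a neighbourhood of $\hat x(t)$.*

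*Proof.* Take for $D$ the interior of $\{g_1k=0\}$. Where $|\hat u(t)|=1$, inequality (1.4) is trivial, and we take $\psi_t=0$.

Elsewhere, let $\varsigma=1$ if $B(t)\ge0$ and $\varsigma=-1$ otherwise, and put $a_\pm=1\mp\varsigma\hat u(t)$. Define $y$ on $[0,1]$ by $y(0)=\dot y(0)=0$ and

$$\ddot y=-a_-\ \text{ on }\ [a_-/4,\ 1-a_-/4],\qquad \ddot y=a_+\ \text{ elsewhere}.$$

Then $y>0$ on $(0,1)$, and $\psi_t=\varsigma y$ is a profile at $t$.

The left side of (2.8) vanishes identically: its first factor vanishes on the middle interval, and its second factor on the two outer ones. Integrating, we get

$$(3-\varsigma\hat u(t))\int_0^1\dot y^2\,d\tau=2(1-\hat u(t)^2)\int_0^1 y\,d\tau .$$

With $c=0$, inequality (3.6) reads $\frac12R\int\dot y^2+\eta|B|\int y\ge0$. These two relations give (1.4). □

## 4. Main Results: Sufficient Conditions

In this section we assume $(H_2)$ with $U=[-1,1]$ and $S=[0,\infty)$, and we write $C=[g_1,g_0]$.

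The constraint has *order one* at a point if $g_1k\ne0$ there. It has *order two* if $g_1k$ vanishes near the point and $g_1g_0k\ne0$ at the point. For order $q\in\{1,2\}$, put

$$h=g_0^{\,q-1}k,\qquad B=g_1h,\qquad u_b=-g_0h/B .$$

Near such a point, along any process, $y=k(x)$ satisfies

$$y^{(q-1)}=h(x),\qquad y^{(q)}=B(x)\,(u-u_b(x)).\tag{4.1}$$

The process $(\hat x,\hat u)$ is a *regular extremal* if it has a multiplier with $\lambda=1$ and conditions $(R_1)$–$(R_4)$ below hold.

$(R_1)$ The field $g_1$ does not vanish along $\hat x$. There are times $0<\hat\tau_1<\dots<\hat\tau_N<1$, with $N\ge1$, at which $\hat u$ jumps and which divide $[0,1]$ into closed arcs of two kinds. On a *bang arc*, $\hat u\equiv1$ or $\hat u\equiv-1$. On a *boundary arc*, $\hat k\equiv0$, the order is constantly one or constantly two, and $|u_b(\hat x)|<1$. The first and last arcs are bang arcs. The remaining zeros of $\hat k$ are finitely many *touch points*, interior to bang arcs, at which the order is two and $d^2\hat k/dt^2>0$.

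$(R_2)$ The density $\eta$ is bounded away from zero on the boundary arcs. The measure $\mu$ has positive atoms at the touch points and at both ends of every boundary arc of order two.

$(R_3)$ On each bang arc, the switching function $pg_1(\hat x)$ vanishes only at times $\hat\tau_i$, and its one-sided derivative there is nonzero.

For $\pi=(x_0,\tau_1,\dots,\tau_N)$ near $\hat\pi=(\hat x(0),\hat\tau_1,\dots,\hat\tau_N)$, let $(x_\pi,u_\pi)$ be the process that starts at $x_0$ and follows the same sequence of arcs, with switching times $\tau_i$ and with the feedback $u_b$ on the boundary arcs. Let $\Psi(\pi)$ have the following components:

* $b(x_\pi(0),x_\pi(1))$;
* $h(x_\pi(\tau))$ at the entry time $\tau$ of each boundary arc, and also $k(x_\pi(\tau))$ if the order is two;
* the local minimum value of $k(x_\pi(\cdot))$ near each touch point.

The map $\Psi$ is smooth. The *induced problem* is

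$$(\mathcal{IP})\qquad\text{Minimize }\ell[x_\pi]\ \text{ subject to }\ \Psi(\pi)=0 .$$

The last regularity condition is

$(R_4)$ $\Psi'(\hat\pi)$ is surjective.

Every feasible $\pi$ near $\hat\pi$ gives an admissible process. Indeed, on the bang side of a junction with a boundary arc, the derivative $y^{(q)}$ in (4.1) is nonzero and keeps its sign under the perturbation, while the lower derivatives vanish at the junction.

The proof below shows that $\mathcal K$ is continuous on each boundary arc of order two. At the endpoints it is defined by its limits from inside the arc.

THEOREM 4.1. *Let $(\hat x,\hat u)$ be a regular extremal.*

(i) *If it is a strong local minimum for $(\mathcal P)$, then $\hat\pi$ is a local minimum for $(\mathcal{IP})$, and $\mathcal K\ge0$ on every boundary arc of order two.*

(ii) *Suppose that $\mathcal K>0$ on every boundary arc of order two. Then there is $c>0$ with the following property. To each admissible $(x,u)$ with $\|x-\hat x\|_\infty$ small there corresponds a feasible $\pi$, tending to $\hat\pi$ as $\|x-\hat x\|_\infty\to0$, such that*

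$$\ell[x]\ge\ell[x_\pi]+c\,\|x-x_\pi\|_2^2.\tag{4.2}$$

*In particular, $(\hat x,\hat u)$ is then a strong local minimum if and only if $\hat\pi$ is a local minimum for $(\mathcal{IP})$.*

*Proof.* We choose $\pi$ so that $(x_\pi,u_\pi)$ shares finitely many linear measurements with $(x,u)$. We then show that $(x_\pi,u_\pi)$ is optimal among nearby admissible processes with these measurements.

Let $\mathcal L$ be the space of pairs $(\bar\xi,\bar v)\in W^{1,2}\times L^2$ for which, with $\bar x=\bar\xi+\bar vg_1(\hat x)$,

$(C_1)$ $\dot{\bar\xi}=A\bar\xi+\bar vC$;

$(C_2)$ $\bar v$ is constant on each bang arc and zero on the first one;

$(C_3)$ $h_x\bar x=0$ on each boundary arc;

$(C_4)$ $k_x\bar\xi=0$ at the touch points and at the entry times of order two;

$(C_5)$ $b'\bar x=0$.

PROPOSITION 4.1. *Let $\bar x(t)$ and $\bar v(t)$ be the derivatives of $x_\pi(t)$ and $\int_0^tu_\pi$ at $\hat\pi$ in a direction $\bar\pi$. The map $\bar\pi\mapsto(\bar x-\bar vg_1,\bar v)$ is an isomorphism of $\ker\Psi'(\hat\pi)$ onto $\mathcal L$. An element of $\mathcal L$ vanishes if $\bar\xi(0)=0$ and $\bar v=0$ on all bang arcs.*

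*Proof.* The derivatives are determined by $\bar x(0)=\bar x_0$, $\bar v(0)=0$, the equations

$$\dot{\bar x}=A\bar x+\dot{\bar v}g_1,\qquad \dot{\bar v}=\begin{cases}0&\text{on bang arcs},\\ u_b'(\hat x)\bar x&\text{on boundary arcs},\end{cases}\tag{4.3}$$

and the conditions on their jumps at the times $\hat\tau_i$,

$$\Delta_i\bar v=-(\Delta_i\hat u)\,\bar\tau_i,\qquad\Delta_i\bar x=(\Delta_i\bar v)\,g_1.\tag{4.4}$$

Thus $\bar\xi=\bar x-\bar vg_1$ is continuous, and $(C_1)$, $(C_2)$ hold. The function $h(x_\pi)$ is constant on a boundary arc, and $d\hat k/dt=0$ at the times listed in $(C_4)$. Hence $\Psi'(\hat\pi)\bar\pi=0$ is equivalent to $(C_3)$–$(C_5)$. Injectivity follows from $\Delta_i\hat u\ne0$.

Conversely, let $(\bar\xi,\bar v)\in\mathcal L$. On a boundary arc, $(C_3)$ gives $\bar v=-h_x\bar\xi/B$, so the pair is smooth there. Differentiating $(C_3)$ gives $B(\dot{\bar v}-u_b'\bar x)=0$. Thus (4.3) holds, and (4.4) defines the required $\bar\tau_i$. Under the hypotheses of the last assertion, the same formula for $\bar v$ turns $(C_1)$ into a homogeneous linear equation with zero initial value. □

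Fix an interior point $s_i$ of each bang arc. The *measurements* of a process are the coordinates of $x(0)$ and the numbers $\int_0^{s_i}u\,dt$. By Proposition 4.1 and $(R_4)$, we can select $n+N-\dim\Psi$ of them, forming a vector $\Sigma(x,u)$, such that

$$\pi\mapsto\big(\Psi(\pi),\Sigma(x_\pi,u_\pi)\big)\quad\text{is a local diffeomorphism at }\hat\pi.\tag{4.5}$$

For a row vector $\omega$ we write

$$\omega\Sigma(x,u)=\omega_0x(0)+\int_0^1\omega_1(t)u(t)\,dt,$$

where $\omega_1$ is a step function that jumps only at the points $s_i$.

Next we construct dual variables along $x_\pi$, for feasible $\pi$ near $\hat\pi$. All coefficients are now evaluated along $(x_\pi,u_\pi)$. Given $(\lambda,\beta,\nu,\omega)$, solve $dp=-pA\,dt+k_x\,d\mu$ backwards from $p(1)=(\lambda\ell+\beta b)_{x_1}$. Here $\mu$ is the signed measure on the contact set of $x_\pi$ given by the following rules.

* On an arc of order one, $d\mu=B^{-1}pC\,dt$.
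* On an arc of order two, the atom at the exit time $\tau'$ is $B^{-1}p(\tau'+)C$, and in the interior $d\mu=-B^{-1}p[f(\cdot,u_\pi(t)),C]\,dt$.
* The atoms at the entry times of order two and at the touch points are the components of $\nu$.

Put $\sigma=pg_1+\omega_1$. By (2.6),

$$d(pg_1)=-pC\,dt+g_1k\,d\mu,\tag{4.6}$$

and $pC=0$ inside the arcs of order two. Hence $\sigma$ is constant on every boundary arc. We impose the equations

$$p(0)+(\lambda\ell+\beta b)_{x_0}+\omega_0=0,\qquad\sigma(\tau_i)=0\ \text{ if }\tau_i\text{ is not an exit time}.\tag{4.7}$$

If there are $N_b$ boundary arcs, these are $n+N-N_b$ linear equations. Since $\dim\Psi=s+N_b+\dim\nu$, this is also the number of unknowns $(\beta,\nu,\omega)$. Their coefficients depend continuously on $\pi$.

For a process $(x,u)$, put $v(t)=\int_0^t(u-u_\pi)$ and define $\xi$ by $x=\exp(vg_1)(x_\pi+\xi)$. Set

$$\gamma=|\xi(0)|^2+v(1)^2+\int_0^1v^2\,dt,\qquad e=\|\xi\|_\infty+|v(1)|.$$

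By (2.7) and Gronwall's inequality, $e=O(\sqrt\gamma)$ and $\|x-x_\pi\|_2^2=O(\gamma)$. Let $J_q$ be the union of the boundary arcs of $x_\pi$ of order $q$.

PROPOSITION 4.2. *Let (4.7) hold. For every process $(x,u)$, admissible or not, with $|\xi(0)|+\|v\|_\infty$ small, the increment of $\lambda\ell+\beta b+\omega\Sigma$ from $(x_\pi,u_\pi)$ to $(x,u)$ equals*

$$\int\sigma(u-u_\pi)\,dt+\int k(x)\,d\mu+\frac12\int Rv^2\,dt+O\Big(e\sqrt\gamma+\|v\|_\infty\gamma+\int_{J_1}v^2\,dt\Big).\tag{4.8}$$

*The estimate is uniform for feasible $\pi$ near $\hat\pi$ and bounded $(\lambda,\beta,\nu,\omega)$.*

*Proof.* By the endpoint conditions for $p$, the increment is

$$p(1)\xi(1)-p(0)\xi(0)+v(1)(pg_1)(1)+\int\omega_1(u-u_\pi)\,dt+O(e^2).$$

By (2.5) and (2.7), the first two terms add up to

$$\int k_x\xi\,d\mu+\int\big(v\,pC+\tfrac12Rv^2\big)\,dt+O(e\sqrt\gamma+\|v\|_\infty\gamma).$$

By (4.6), the third term equals

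$$\int pg_1(u-u_\pi)\,dt-\int v\,pC\,dt+\int v\,g_1k\,d\mu .$$

On the support of $\mu$ we have $k(x_\pi)=0$. The difference $k(x)-k_x\xi-v\,g_1k$ is $O(|\xi|^2)$ at contact points of order two. It is $O(|\xi|^2+v^2)$ on $J_1$, where $\mu$ has a bounded density. Adding the terms gives (4.8). □

PROPOSITION 4.3. *For every $\lambda$ and every feasible $\pi$ near $\hat\pi$, the system (4.7) has a unique solution, which is continuous in $\pi$. The multiplier of $(\hat x,\hat u)$ is unique up to a positive factor. For $\lambda=1$ it is the solution of (4.7) at $\hat\pi$, and this solution has $\omega=0$.*

*Proof.* For the first assertion, it suffices to show that a solution with $\lambda=0$ at $\hat\pi$ is zero. Apply Proposition 4.2, with reference point $\hat\pi$, to the process $(x_\pi,u_\pi)$, where $\pi$ need not be feasible. Write $\varepsilon=|\pi-\hat\pi|$.

We have $\gamma=O(\varepsilon^2)$. Also $\int\sigma(u_\pi-\hat u)\,dt=O(\varepsilon^2)$, since $\sigma$ vanishes on the boundary arcs and at the times $\hat\tau_i$, near which it is Lipschitz.

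Consider a boundary arc $[\hat\tau,\hat\tau']$, and let $\tau$ be its perturbed entry time. If the order is two, then on this arc

$$k(x_\pi(t))=k(x_\pi(\tau))+(t-\hat\tau)\,h(x_\pi(\tau))+O(\varepsilon^2).$$

If the order is one, the function $k(x_\pi(\cdot))-k(x_\pi(\tau))$ has $L^1$ norm $O(\varepsilon^2)$ on the arc. At a touch point of $\hat x$, the value of $k(x_\pi)$ differs from the nearby local minimum by $O(\varepsilon^2)$.

Thus (4.8) shows that a linear combination of the components of the map (4.5) has zero derivative at $\hat\pi$. Its coefficients must vanish. Hence $\beta=0$, $\omega=0$, the atoms at the touch points vanish, and each boundary arc has total mass zero. Starting from $p(1)=0$ and following the rules backwards, we find that the total mass of each arc of order two is its entry atom. Therefore $\nu=0$.

Now take any multiplier of $(\hat x,\hat u)$. By (2.3), $pg_1=0$ inside the boundary arcs, and $\hat u\,pg_1\le0$ on the bang arcs. Let $\tau$ be an endpoint of an arc of order one. By (4.1), the adjacent bang control satisfies $B\hat u<0$ if $\tau$ is an entry time and $B\hat u>0$ if it is an exit time. In both cases (4.6) shows that the limit of $\hat u\,pg_1$ from the bang side is $|B|\,\mu(\{\tau\})$. Hence $\mu(\{\tau\})=0$.

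It follows that $pg_1$ is continuous and vanishes at every $\hat\tau_i$. Differentiating it on the boundary arcs by means of (2.6), we see that $\mu$ obeys the above rules. So the multiplier solves (4.7) with $\omega=0$, and it is determined by $\lambda$. □

We can now prove (i). Proposition 4.3 gives $(N)$ and the uniqueness of the multiplier. The rules show that $\eta$ and $\mathcal K$ are smooth on each boundary arc of order two. Corollary 3.1 therefore gives $\mathcal K\ge0$ there. The assertion about $(\mathcal{IP})$ holds because its feasible points near $\hat\pi$ give admissible processes near $\hat x$.

We turn to (ii), and use the solution of (4.7) with $\lambda=1$. By $(R_2)$, $(R_3)$ and continuity, there is $c_0>0$ such that, for all feasible $\pi$ near $\hat\pi$, the density and the atoms listed in $(R_2)$ are at least $c_0$, and

$$-u_\pi(t)\sigma(t)\ge c_0\min_i|t-\tau_i|\quad\text{on the bang arcs}.\tag{4.9}$$

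If admissible trajectories $x$ tend uniformly to $\hat x$, then $ug_1(x)=\dot x-g_0(x)$ tends to $\hat ug_1(\hat x)$ in the weak-star sense. Since $g_1(\hat x)\neq0$, we get $u\to\hat u$ in that sense. By (4.5), the equations

$$\Psi(\pi)=0,\qquad\Sigma(x_\pi,u_\pi)=\Sigma(x,u)$$

then define $\pi\to\hat\pi$, and $\|v\|_\infty\to0$. It suffices to prove that $\ell[x]-\ell[x_\pi]\ge c\gamma$.

If this fails, there is a sequence of admissible processes, whose index we suppress, with $x\to\hat x$, $\gamma>0$ and $\ell[x]-\ell[x_\pi]\le o(\gamma)$. Put $y=k(x)\ge0$. By (4.8),

$$\int\sigma(u-u_\pi)\,dt+\int y\,d\mu+\frac12\int Rv^2\,dt\le o(\gamma)+O\Big(e\sqrt\gamma+\int_{J_1}v^2\,dt\Big).\tag{4.10}$$

The first two integrals are nonnegative, so each is $O(\gamma)$. In particular,

$$\int_{J_1\cup J_2}y\,dt=O(\gamma),\qquad y=O(\gamma)\ \text{ at the atoms of }\mu.\tag{4.11}$$

*The normalized sequence tends weakly to zero.* By (4.9), the integral of $|u-u_\pi|$ over the part of the bang arcs at distance at least $r$ from all $\tau_i$ is $O(\gamma/r)$. Over the rest of the bang arcs it is $O(r)$. Taking $r=\sqrt\gamma$ and recalling that $\int v^2\le\gamma$, we see that $v/\sqrt\gamma$ is bounded on the bang arcs. Taking $r$ fixed, we see that along a subsequence it converges to a constant on each of them, uniformly away from the times $\hat\tau_i$.

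Along a further subsequence, $v/\sqrt\gamma\to\bar v$ weakly in $L^2$, and $\xi/\sqrt\gamma\to\bar\xi$ weakly in $W^{1,2}$ and uniformly. The limit satisfies $(C_1)$, by (2.7), and $(C_2)$. On a boundary arc of $x_\pi$ we have $h(x_\pi)=0$, and so

$$y^{(q-1)}=h(x)=h_x\xi+Bv+O(|\xi|^2+v^2).\tag{4.12}$$

By (4.11), $y^{(q-1)}/\sqrt\gamma\to0$ in the sense of distributions inside the arc. This gives $(C_3)$. The second part of (4.11) gives $(C_4)$, and (1.2) gives $(C_5)$.

By Proposition 4.1, the limit comes from some $\bar\pi\in\ker\Psi'(\hat\pi)$. The two processes have the same vector $\Sigma$, so the derivative of $\Sigma(x_\pi,u_\pi)$ in the direction $\bar\pi$ is zero. By (4.5), $\bar\pi=0$. Hence $e=o(\sqrt\gamma)$, and the integral of $v^2$ over the bang arcs is $o(\gamma)$.

On $J_1$, formula (4.12) gives $|v|=O(y+|\xi|)$. Since $y\to0$ uniformly there, (4.11) implies $\int_{J_1}v^2\,dt=o(\gamma)$. From the definition of $\gamma$ and from (4.10), we conclude that

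$$\int_{J_2}v^2\,dt=\gamma+o(\gamma),\qquad\int_{J_2}\big(\eta y+\tfrac12Rv^2\big)\,dt\le o(\gamma).\tag{4.13}$$

In (4.13) we may replace $\eta$ and $R$ by their values for $\hat\pi$, extended smoothly beyond each arc. This changes the integral by $o(\gamma)$. From now on $\eta$, $R$ and $B$ refer to $\hat\pi$.

*Oscillations on $J_2$ do not pay.* Fix $\delta>0$, and near each arc of order two define the Lipschitz functions

$$a_\pm(t)=\big(|B|\mp Bu_b\big)(\hat x(t))+\delta .$$

We have $\dot y=h(x)\to0$ uniformly on $J_2$. For $t\in J_2$, put $r=-\dot y(t)/a_+(t)$, so that $r=o(1)$. Far enough along the sequence, (4.1) gives $\ddot y\le a_+(t)$ between $t$ and $t+r$. Therefore

$$0\le y(t+r)\le y(t)-\frac{\dot y(t)^2}{2a_+(t)},$$

which is Glaeser's inequality [7]. By (4.1) we also have $\ddot y\ge-a_-$ on $J_2$. Thus both factors on the left side of (2.8) are nonnegative on $J_2$.

Multiply their product by $\eta/(2a_+a_-)$ and integrate over $J_2$, integrating by parts as in (2.8). The derivatives of the coefficients contribute

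$$O\Big(\int_{J_2}(y|\dot y|+|\dot y|^3)\,dt\Big)=o(1)\int_{J_2}y\,dt=o(\gamma).$$

The boundary terms are $O(y^{3/2})$ at the ends of the arcs, hence $O(\gamma^{3/2})$ by (4.11). We obtain

$$\int_{J_2}\eta y\,dt\ge\frac12\int_{J_2}\eta\Big(\frac1{a_+}+\frac2{a_-}\Big)\dot y^2\,dt-o(\gamma).$$

By (4.12), the norm of $\dot y-Bv$ in $L^2(J_2)$ is $o(\sqrt\gamma)$. The second relation in (4.13) now yields

$$\int_{J_2}\Big(R+\eta B^2\Big(\frac1{a_+}+\frac2{a_-}\Big)\Big)v^2\,dt\le o(\gamma).$$

For $\delta=0$, the coefficient of $v^2$ on the arcs of $\hat x$ is $\mathcal K/(1-\hat u^2)>0$. For small fixed $\delta$, it is therefore eventually bounded below on $J_2$ by a positive constant. This contradicts the first relation in (4.13), and (4.2) is proved. The final equivalence follows from (4.2) and (i). □

COROLLARY 4.1. *For a regular extremal, the following statements are equivalent.*

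(a) *There is $c>0$ such that $\ell[x]\ge\ell[\hat x]+c\|x-\hat x\|_2^2$ for all admissible $(x,u)$ with $\|x-\hat x\|_\infty$ small.*

(b) *The point $\hat\pi$ is stationary for $(\mathcal{IP})$, the Hessian of its Lagrangian is positive definite on $\ker\Psi'(\hat\pi)$, and $\mathcal K>0$ on every boundary arc of order two.*

*Proof.* The quantities $\|x_\pi-\hat x\|_2$ and $|\pi-\hat\pi|$ are comparable near $\hat\pi$. Indeed, $x_\pi$ is Lipschitz in $\pi$, and by (4.4) its derivative $\bar x$ vanishes only for $\bar\pi=0$. Under $(R_4)$, the first two conditions in (b) are equivalent to quadratic growth in $(\mathcal{IP})$. Thus (b) implies (a) by (4.2), and (a) implies those two conditions.

It remains to deduce $\mathcal K>0$ from (a). Let $\chi:[0,1]\to[0,1]$ be smooth and supported inside an arc of order two. Since $h(\hat x)=0$ on the arc, there is $c'>0$, independent of $\chi$, such that $(\hat x,\hat u)$ is a strong local minimum for the cost

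$$\ell[x]-c'\int_0^1\chi(t)\,h(x(t))^2\,dt .$$

Adjoin the time and this integral as states with zero initial values. The added integrand has zero gradient along $\hat x$, so $(N)$ persists and the multipliers correspond to those of $(\mathcal P)$. The Kelley coefficient becomes $R-2c'\chi B^2$. Corollary 3.1 gives

$$\mathcal K\ge2c'\chi\,(1-\hat u^2)B^2 .$$

Since $\chi$ is arbitrary and $\mathcal K$ is continuous, $\mathcal K>0$ on the closed arc. □

The results of this section do not cover several inputs, singular arcs off the boundary, or boundary arcs of order three or more. If $\min\mathcal K=0$ on an arc of order two, Corollary 4.1 excludes quadratic growth, but our results do not give a criterion for strong minimality itself.

## 5. An Example

For convenience we use the time interval $[0,3]$. For $0\le\alpha<5$, consider the problem

$$\text{Minimize }\ 2y(0)+2y(3)+\int_0^3\Big(y-\frac\alpha2\dot y^2\Big)dt$$

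$$\text{subject to}\quad\ddot y=u\in[-1,1],\qquad y\ge0,\qquad\dot y(0)=-1,\quad\dot y(3)=1 .$$

The states are $y$, $\dot y$ and the running cost, the last with initial value zero.

Let $r(t)=\operatorname{dist}(t,[1,2])$ and $\hat y=r^2/2$. The control takes the values $1,0,1$, and $[1,2]$ is a boundary arc of order two. Solving (2.2) with $\lambda=1$ gives

$$\mu=3\delta_1+3\delta_2+1_{[1,2]}\,dt,\qquad\sigma=pg_1=-3r+\frac{\alpha+1}2r^2\le-\frac{5-\alpha}2\,r,$$

where $\delta_1$ and $\delta_2$ are Dirac measures.

The five constraints of $(\mathcal{IP})$ determine its five variables and have an invertible Jacobian. Thus, for every $\alpha\in[0,5)$, the extremal is regular and passes the second-order test for $(\mathcal{IP})$. On $[1,2]$ we have $R=-\alpha$ and $B=\eta=1$, so

$$\mathcal K=3-\alpha .$$

For $0<\alpha<3$, Corollary 4.1 shows that $\hat y$ is a strong local minimum with quadratic growth, although Kelley's condition fails.

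For $3<\alpha<5$, it is not a strong local minimum. Indeed, insert a rescaled copy of the excursion from Corollary 3.1 on a short subinterval of $[1,2]$. On that subinterval $\int\dot y^2=\frac23\int y$, so the cost changes by $(1-\alpha/3)\int y<0$. The control is changed only on an arbitrarily short interval.

Nevertheless, $\hat y$ is a weak local minimum for every $\alpha\in[0,5)$. To see this, let $y$ be admissible, put $z=y-\hat y$, and suppose that $|\ddot z|\le\varepsilon$. Since $\dot z(0)=\dot z(3)=0$, the increment of the cost is exactly

$$\int_0^3\Big(\sigma+\frac\alpha2z\Big)\ddot z\,dt+\int y\,d\mu .$$

On $[0,1]$ we have $\ddot z\le0$ and $z\le y(1)+\varepsilon r$. If $\alpha\varepsilon\le5-\alpha$, the first integrand is therefore at least $-\alpha\varepsilon y(1)/2$ there. Likewise, it is at least $-\alpha\varepsilon y(2)/2$ on $[2,3]$, and at least $-\alpha\varepsilon y/2$ on $[1,2]$. The increment is thus at least $(1-\alpha\varepsilon/2)\int y\,d\mu$, which is nonnegative for small $\varepsilon$.

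Finally, let $(\delta\theta,\delta x)$ be a critical pair in the sense of [16]. Then $\delta x-\dot{\hat x}\,\delta\theta$ solves (4.3) and (4.4) with $\bar\tau_i=\delta\theta(\hat\tau_i)$. Its first component is nonnegative on $[1,2]$. The integral of this component against $\mu$ is the linearized cost, which is nonpositive. Hence the component vanishes on $[1,2]$, which forces $\bar\pi=0$.

Every critical pair is therefore an infinitesimal reparametrization of $\hat x$ itself. The loss of optimality for $\alpha>3$ is produced neither by changes of the time scale nor by weak variations, and (1.4) locates its threshold exactly.
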